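# Sharp Worst-Case Limits on Low-Curvature Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-curvature neural networks (Srinivas et al., 2022) seek stable gradients by keeping the *normalized curvature*, the Hessian norm divided by the gradient norm, small at every input. We determine how small any classifier can make it in the worst case.

Fix a dimension $d\ge3$. Consider two classes in the unit ball at a small distance $\Delta$, such that every point can reach the unit sphere within its own class. Scaling suggests that curvature of order $1/\Delta$ should suffice to separate them. We prove that the worst-case optimum is
$$\Theta\big(\Delta^{-2-\frac1{d-1}}\log(1/\Delta)\big).$$
If a robust error $\eta$ at radius $\Delta/4$ is tolerated, with $\Delta^{d-1}\le\eta\le\eta_0(d)$, the optimum is $\Delta^{-1}(\eta\Delta)^{-1/(d-1)}$ up to logarithms. Both lower bounds also apply directly to gradient stability, so no other architecture or regularizer can avoid them. For exact classification with unit output margin, we also find the optimal order when a constant $\varepsilon\le 1$ is added to the gradient norm. This caps the cost at order $\Delta^{-1}\log(1/(\varepsilon\Delta))$.

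## 1 Introduction

A gradient explanation is useful only if nearby inputs receive similar gradients. Srinivas, Matoba, Lakkaraju and Fleuret [1] show that this holds when the ratio $\|\nabla^2f\|/|\nabla f|$ is uniformly small. They build low-curvature neural networks (LCNNs) to penalize a data-free bound on this ratio, and their experiments lower it without hurting accuracy.

How far can this be pushed? One obstruction is immediate. If one class encloses part of the other, every classifier has a critical point, and the ratio is unbounded. Once enclosure is excluded, one might expect a local answer. The ratio has units of inverse length, and a decision boundary between classes at distance $\Delta$ only needs to bend at scale $\Delta$.

We show that the answer is global. A loop in one class that is linked with the other class would normally create a saddle point. A model of bounded normalized curvature has no saddles, so it must carry each loop out of the data along a ridge of its own. When many ridges share a narrow exit, they become thin and the curvature becomes large.

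For fixed $d\ge3$ and tasks without enclosure, we contribute the following.

1. In §3.2 we determine the worst-case normalized curvature of exact classification, up to a constant factor.
2. In §3.3 and §3.4 we give an explicit hard task, and prove that independent loops force disjoint ridges.
3. In §4.1 we determine the best worst-case radius of gradient stability, over all $C^1$ models.
4. In §4.2 we determine the worst-case trade-off between robust error and curvature, up to logarithms.

## 2 Related Work

**Curvature Bounds for Neural Networks:** Dombrowski et al. [2] traced unstable explanations to curvature. The works [1, 3, 4] bound the curvature of a given network from above. We ask for the least curvature that a task allows. We know of no earlier bound of this kind for normalized curvature.

**Topology of Decision Regions:** Narrow networks, and models without critical points, cannot enclose a class [5, 6]. Kuehn, Kuntz and Wöhrer [6] study the tunnels that result. Linking is a known obstruction for narrow networks [7, 8]. These obstructions say that a task cannot be solved exactly. Our tasks can be solved without critical points, and we measure the cost.

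**Moving Critical Points to Infinity:** Critical points on an open manifold can be pushed to infinity [9]. Weinberger [10] characterized when the zeros of a vector field can be removed with bounded derivative; see also [11]. These are the closest precedents for our comparison of topology inside a region with the size of its exit. Our fields must also be gradients, and the data constrain only the sign of the function.

The exponent $1/(d-1)$ for routing thick wires goes back to Kolmogorov and Barzdin [12]. We borrow the two-scale perturbation of wires from Gromov and Guth [13]. Smoothing a function whose gradients locally lie in a half-space is an idea from the critical point theory of distance functions [14].

## 3 The Least Curvature of a Classifier

Throughout, $d\ge3$ is fixed and $\Delta$ is sufficiently small in terms of $d$. The positive constants $c,C$ depend only on $d$ and may change between lines. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\mathbb B$ for the closed unit ball.

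### 3.1 Measuring Curvature and Gradient Stability

For $f\in C^2(\mathbb R^d)$ and $\varepsilon\ge0$, let $\mathcal C^\varepsilon(f)$ be the least $\delta$ such that
$$\|\nabla^2f(x)\|\le\delta\,(|\nabla f(x)|+\varepsilon)\qquad\text{for all }x\in\mathbb R^d.$$
This is the maximal normalized curvature of [1]. We write $\mathcal C=\mathcal C^0$ for the scale-invariant version, which is the one used in the proofs of [1].

Call $f\in C^1(\mathbb R^d)$ **$r$-stable** if $|\nabla f(y)-\nabla f(x)|\le\frac12|\nabla f(x)|$ whenever $x,y\in\mathbb B$ and $|x-y|\le r$.

If $\mathcal C^\varepsilon(f)\le\delta$, Grönwall's inequality gives
$$|\nabla f(y)|+\varepsilon\le e^{\delta|x-y|}\,(|\nabla f(x)|+\varepsilon).\tag{1}$$
For $\varepsilon=0$, integrating the Hessian then bounds the relative change of the gradient by $e^{\delta|x-y|}-1$. So, as in Proposition 1 of [1],
$$\mathcal C(f)\le\delta\quad\Longrightarrow\quad f\text{ is }\tfrac1{3\delta}\text{-stable}.\tag{2}$$

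A **$\Delta$-task** is a pair of nonempty compact sets $A_+,A_-\subset\mathbb B$ at distance at least $\Delta$, such that every point of each set is joined to the unit sphere by a path in that set. A function $f$ **solves** the task if $f\ge1$ on $A_+$ and $f\le-1$ on $A_-$.

### 3.2 A Model-Free Bound on Curvature

For $0\le\varepsilon\le1$, put
$$\kappa(\Delta,\varepsilon)=\frac1\Delta\min\Big\{\Delta^{-\frac d{d-1}}\log\frac1\Delta,\ \ \log\frac1{\varepsilon\Delta}\Big\},$$
where the second entry is infinite if $\varepsilon=0$.

**Theorem 1.** *Let $d\ge3$, let $\Delta$ be sufficiently small, and let $0\le\varepsilon\le1$.*

*(a) Every $C^2$ solution of the $\Delta$-task in §3.3 has $\mathcal C^\varepsilon(f)\ge c\,\kappa(\Delta,\varepsilon)$.*

*(b) Every $\Delta$-task has a smooth solution with $\mathcal C^\varepsilon(f)\le C\,\kappa(\Delta,\varepsilon)$.*

The proof is in the appendix. For $d=3$ and $\varepsilon=0$, the optimum has order $\Delta^{-5/2}\log(1/\Delta)$.

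Part (a) covers LCNNs of every width and depth. For $\varepsilon=0$ it also covers the cross-entropy loss for a fixed label. That loss separates the classes by a threshold whenever the logit does, and $\mathcal C$ is unchanged by shifting and scaling.

### 3.3 A Lattice behind a Corridor

Rescale so that $\Delta=1$ and the ball has radius $R$, the reciprocal of the original $\Delta$. Let $n=\lfloor R/(20d)\rfloor$.

Let $\Gamma_0$ be the grid graph on $\{0,4,\dots,4n\}^d$, with axis-parallel edges of length 4. Its cycle rank is
$$dn(n+1)^{d-1}-(n+1)^d+1\ge n^d.$$
Attach a *tail* in the $(x_1,x_2)$-plane. It starts at the origin and visits $(0,-4),(4n,-4),(4n,-8),(0,-8),\dots$. After $n$ horizontal runs, it continues as a ray in direction $-e_2$.

Let $\Gamma$ be the resulting graph, and $\Gamma^\square$ its open $\ell_\infty$-neighborhood of radius 1. Define
$$A_+=\Gamma\cap R\mathbb B,\qquad A_-=R\mathbb B\setminus\Gamma^\square .$$

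This is a task. The class $A_+$ reaches the sphere along the tail. A point outside $\Gamma^\square$ can move straight to the center of its lattice cube. Since $d\ge3$, the axis-parallel lines through these centers avoid $\Gamma^\square$, so $A_-$ reaches the sphere too.

### 3.4 Loops Force Ridges

Let $f\in C^1(\mathbb R^d)$, let $\Omega$ be bounded and open, and let $\tau:\mathbb R^d\to\mathbb R$ be continuous. Assume:

1. $\nabla f\ne0$ on $\overline\Omega$;
2. $f<0$ on $\partial\Omega\cap\{\tau<2\}$;
3. $Z=\Omega\cap\{\tau\ge0\}$ is simply connected.

A **ridge** of level $s\ge0$ is a path component of $Z\cap\{f>s\}$ that meets both $\{\tau=0\}$ and $\{\tau=1\}$.

**Lemma 1.** *If the loops in $\Omega\cap\{f>0\}$ span a subspace of $H_1(\Omega;\mathbb R)$ of dimension at least $N$, then there are $N$ pairwise disjoint ridges.*

*Proof.* Let $\chi$ be a continuous function of $\tau$ with values in $[0,1]$, equal to 1 for $\tau\le4/3$ and to 0 for $\tau\ge5/3$. Move each $x\in\Omega\cap\{f>0\}$ along the segment to $x+h\chi(x)\nabla f(x)$.

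For small $h$, uniform continuity shows that $f$ does not decrease along this motion, and that $\tau$ changes by less than $1/3$. By assumption 2, the motion stays in $\Omega$. A point that ends in $\{\tau\le1\}$ gains at least $\zeta=\frac h2\min_{\overline\Omega}|\nabla f|^2$ in value.

Let $W_i=\Omega\cap\{f>i\zeta\}$, and let $H_i\subset H_1(\Omega;\mathbb R)$ be the span of its loops. We may assume that each level $i\zeta$ has finitely many ridges, since ridges of one level are disjoint. Every ridge of level $(i+1)\zeta$ lies in a unique ridge of level $i\zeta$, its parent. This defines a finite forest. Writing $k(K)$ for the number of children of $K$, we claim that
$$\dim H_i\le\dim H_{i+1}+\sum_{K\text{ of level }i\zeta}\max\{k(K)-1,0\}.\tag{3}$$

For each $K$ of level $i\zeta$, join one child to each of its other children by a path in $Z$. Now take a loop in $W_i$ and apply the motion. The new loop lies in $W_{i+1}$ wherever $\tau\le1$. If it stays in $Z$, its class is zero.

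Otherwise, finitely many of its excursions into $\{\tau>0\}$ reach $\{\tau=1\}$. Each such excursion lies in one ridge $K$ of level $i\zeta$. Its part before the first visit to $\{\tau=1\}$ lies in a child of $K$, and so does its part after the last visit. Since $Z$ is simply connected, we can replace the excursion by a route through the children of $K$ and the chosen paths.

Thus $H_i$ is spanned by loops in $W_{i+1}$ with the chosen paths attached as edges. Each edge adds at most one dimension, which proves (3).

Since $H_i=0$ for large $i$, summing (3) shows that the forest has at least $N$ leaves. Two ridges in the forest meet only if one is an ancestor of the other, so the leaves are disjoint. ∎

## 4 What Does Low Curvature Cost?

### 4.1 Accuracy Limits Gradient Stability

One might hope to obtain stable gradients without controlling curvature. In the worst case, this gains only a constant factor.

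**Proposition 1.** *Let $d\ge3$ and let $\Delta$ be sufficiently small. Every $r$-stable $C^1$ solution of the task in §3.3 has*
$$r\le C\,\frac{\Delta^{2+\frac1{d-1}}}{\log(1/\Delta)}.$$
*Every $\Delta$-task has a solution that is $r$-stable for some $r$ of this order.*

The second statement follows from Theorem 1(b) and (2). The first is proved in Appendix A.2.

### 4.2 High Curvature Can Be Necessary for $\ell_2$ Robustness

A distribution on a task is a law of pairs $(x,y)$ with $y\in\{\pm1\}$ and $x\in A_y$. The **robust error** of $f$ is the probability that $yf(x')\le0$ for some $x'$ with $|x'-x|\le\Delta/4$.

**Theorem 2.** *For $d\ge3$ there is $\eta_0>0$ such that the following holds for sufficiently small $\Delta$ and $\Delta^{d-1}\le\eta\le\eta_0$. Put $\kappa_\eta=\Delta^{-1}(\eta\Delta)^{-1/(d-1)}$.*

*(a) There is a distribution on the task in §3.3 for which every $r$-stable $f$ with robust error at most $\eta$ has $r\le C/\kappa_\eta$. In particular, every $C^2$ function with robust error at most $\eta$ has $\mathcal C(f)\ge c\,\kappa_\eta$.*

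*(b) For every distribution on every $\Delta$-task, some smooth $f$ has robust error at most $\eta$ and $\mathcal C(f)\le C\kappa_\eta\log^2(1/\Delta)$.*

So the obstruction persists at a small constant robust error. Predictions are then robust at radius $\Delta/4$, while gradients can be stable only at radius $O(\Delta^{d/(d-1)})$.

## 5 Discussion

Global normalized curvature depends on how the classes are linked, as well as on how far apart they are. For tasks without enclosure, we have determined the worst-case cost of this dependence.

The results have limits. They concern fixed $d\ge3$, and we have not tracked how the constants depend on $d$. They concern the maximal curvature that the theory of [1] addresses, so they do not conflict with the averages measured in its experiments. The polynomial excess over $1/\Delta$ requires $\varepsilon$ to be zero or extremely small, as Theorem 1 quantifies. Our upper bounds produce smooth functions, and we do not claim that LCNN training finds them. Finally, a factor $\log^2(1/\Delta)$ remains open in Theorem 2.

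## A Proofs of the Lower Bounds

We use the rescaled task of §3.3. Rescaling multiplies curvature and $\varepsilon$ by $\Delta$, and divides stability radii by $\Delta$.

### A.1 Ridges in the corridor are thick

Let $\Omega=\Gamma^\square\cap\{x_2>-4n-4\}$. Let $\tau$ be a decreasing continuous function of $x_2$, with values $0,1,2$ at $x_2=-2,\ -4n-2,\ -4n-4$. Then $Z$ is a contractible corridor around the tail, and $\Omega$ deformation retracts onto $\Gamma_0$.

**Lemma 2.** *Suppose that $f\in C^1$ solves the task, that $\delta\ge1$, and that*
$$0<|\nabla f(y)|\le2e^{\delta|x-y|}|\nabla f(x)|\qquad(x,y\in\overline\Omega).\tag{4}$$
*Then $\delta\ge c\,n^{d/(d-1)}\log n$.*

*Proof.* Lemma 1 gives $n^d$ disjoint ridges. We bound the volume of one such ridge $K$, of level $s$.

Parametrize the tail by arclength. Let $\mathcal T$ consist of the parameters on the horizontal runs at distance more than 1 from their ends. Its measure is at least $2n^2$. For $t\in\mathcal T$, the closed cross-section $\Sigma_t$ of the corridor is a $(d-1)$-cube of side 2.

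The function $F=(f-s)\mathbf 1_K$ is locally Lipschitz in the corridor and vanishes near its side walls. Since $K$ crosses the corridor, $m(t)=\max_{\Sigma_t}F$ is positive. It is also locally Lipschitz.

Let $p_t$ be a maximizer. The gradient at $p_t$ is parallel to the unit tangent $\nu$ of the tail. For small $h$ we have $m(t+h)\ge f(p_t+h\nu)-s$, with equality at $h=0$. Hence
$$|m'(t)|=|\nabla f(p_t)|\qquad\text{for almost every }t.$$

Between two cross-sections, $F$ has no positive interior maximum, because $f$ has no critical point. Thus $m(t_2)\le\max\{m(t_1),m(t_3)\}$ whenever $t_1<t_2<t_3$. It follows that $m$ is nonincreasing on an initial part of $\mathcal T$ and nondecreasing on the rest.

Let $g_{\min}$ and $g_{\max}$ be the extremes of $|\nabla f|$ on $\overline\Omega$. Each $p_t$ is within distance 1 of a side wall, so $m\le g_{\max}$. Also $|m'|\ge g_{\min}$. By monotonicity on the two parts, $\{m<g_{\min}\}$ has measure at most 2, and
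$$\int_{\{m\ge g_{\min}\}}\frac{|m'|}{m}\,dt\le2\log\frac{g_{\max}}{g_{\min}}\le Cn\delta,$$
where the last step uses (4). By Markov's inequality, $|m'|/m\le C\delta/n$ on a set of measure at least $n^2$.

For such a $t$, take the largest open disc about $p_t$ in the hyperplane of $\Sigma_t$ on which $f>s$. This disc lies in $K\cap\Sigma_t$. Call its radius $\rho$. Integrating (4) along a radius that ends where $f=s$ gives
$$m(t)\le2e^{\delta\rho}|m'(t)|/\delta.$$
Hence $\rho\ge c\log n/\delta$, and $\operatorname{vol}K\ge cn^2(\log n/\delta)^{d-1}$.

The corridor has volume at most $Cn^2$. Therefore $n^d(\log n/\delta)^{d-1}\le C$. ∎

### A.2 Proofs of Proposition 1 and Theorem 1(a)

An $r$-stable solution has no critical point in the ball, since its gradient would otherwise vanish throughout the ball. Chaining the stability inequality gives (4) with $\delta=\max\{1,1/r\}$. Lemma 2 proves Proposition 1. By (2), Theorem 1(a) follows for $\varepsilon=0$.

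For $\varepsilon>0$, put $\varepsilon'=\varepsilon\Delta$ and let $\delta$ be the rescaled curvature. Every point of $\overline\Omega$ is within distance $C$ of both classes. It is therefore within distance $C$ of a point where $|\nabla f|\ge c$. By (1),
$$|\nabla f|+\varepsilon'\ge ce^{-C\delta}\quad\text{on }\overline\Omega.$$
If the right side is less than $2\varepsilon'$, then $\delta\ge c\log(1/\varepsilon')$. Otherwise $|\nabla f|\ge\varepsilon'$ on $\overline\Omega$. Then (1) implies (4), and Lemma 2 applies with $\max\{1,\delta\}$. The two cases give the two entries of $\kappa$. ∎

### A.3 Proof of Theorem 2(a)

Put half of the mass uniformly on $\Gamma_0$, by length, and half uniformly on $A_-$, by volume.

Choose $cn^d$ vertex-disjoint square cycles in $\Gamma_0$. For each one, take the cross-section of $\Gamma^\square$ at the midpoint of one of its edges. The boundary of this cross-section is a $(d-2)$-sphere in $A_-$. It has linking number $\pm1$ with its own cycle and $0$ with the others.

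Call a cycle and its sphere *intact* if $f>0$ on the cycle and $f<0$ on the sphere. Each pair that is not intact makes a set of mass at least $cn^{-d}$ non-robust, and these sets are disjoint. For small $\eta_0$, at least half of the pairs are therefore intact. In particular $f$ is not constant, so by stability it has no critical point in the ball.

Now let $\Omega$ be the open ball of radius $R$ minus the intact spheres, and let $\tau=4|x|/R-2$. The shell $Z=\{R/2\le|x|<R\}$ is simply connected. The linking numbers show that the intact cycles are independent in $H_1(\Omega;\mathbb R)$. Lemma 1 gives $cn^d$ disjoint ridges.

Replace $r$ by $\min\{r,1\}$. Let $x$ be a point of a ridge with $R/2+1\le|x|\le3R/4$. By stability, $f$ does not decrease along any segment of length $r$ from $x$ within $60^\circ$ of $\nabla f(x)$. These segments fill a set of volume at least $cr^d$ in the ridge. Choosing such points $x$ at radii $3r$ apart shows that each ridge has volume at least $cRr^{d-1}$.

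All ridges lie in $Z\cap\{f>0\}$. This set consists of misclassified points of $A_-$ and points near the ray. Its volume is at most $C(\eta R^d+R)\le C\eta R^d$. Hence $r^{d-1}\le C\eta/R$, which is the claim after undoing the rescaling. The curvature bound follows from (2). ∎

## B Proofs of the Upper Bounds

We first build a discontinuous function with the correct signs and standard critical points. We then remove each critical point along a thin tube, and finally smooth the result.

### B.1 Smoothing functions with jumps

We use piecewise smooth functions $u$ that may jump across hypersurfaces, called *walls*. The distributional gradient $Du$ is a vector measure. It equals $\nabla u\,dx$ on the pieces. On a wall, it is the size of the jump times surface measure times the normal toward the higher side.

Say that $u$ is **$(\theta,\rho)$-coherent** at $x$ if some unit vector $\nu$ satisfies $\nu\cdot Du\ge\theta|Du|$, as measures, on the ball $B(x,\rho)$. Let $k_\lambda$ be the probability density proportional to $\exp(-\sqrt{1+\lambda^2|x|^2})$.

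**Lemma 3.** *Let $\lambda,M\ge1$ and $\rho\le1/2$. Suppose that $|u|\le M$ and that $|Du|$ has mass at most $M$ on each unit cube. Put $f=k_\lambda*u$ and*
$$I=\int_{B(x,\rho)}k_\lambda(x-y)\,|Du|(dy),\qquad J=CM\lambda^de^{-\lambda\rho}.$$
*If $u$ is $(\theta,\rho)$-coherent at $x$, then*
$$|\nabla f(x)|\ge\theta I-J,\qquad\|\nabla^2f(x)\|\le\lambda(I+J).$$
*At any $x$ with $\pm u\ge1$ on $B(x,1/2)$, we have $\pm f(x)\ge1-2J$.*

*Proof.* We have $\nabla f=k_\lambda*Du$, $\nabla^2f=\nabla k_\lambda*Du$, and $|\nabla k_\lambda|\le\lambda k_\lambda$. For $|y|\ge\rho$, we have $k_\lambda(y)\le C\lambda^de^{-\lambda\rho}e^{-|y|}$. Summing over unit cubes shows that the complement of $B(x,\rho)$ contributes at most $J$ to each of $k_\lambda*|Du|$ and $k_\lambda*M$. The three claims follow. ∎

The **directions** of $u$ at $x$ are the normalized gradients of the pieces whose closures contain $x$, together with the upward normals of the walls through $x$. Call $x$ **regular** if these gradients are nonzero and some vector has positive inner product with every direction.

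By continuity, $u$ is coherent with uniform constants on any compact set of regular points. These constants do not depend on the sizes of the jumps or on positive factors multiplying the gradients.

### B.2 A base function

A **split** is a partition $\mathbb Z^d=P_+\sqcup P_-$ such that
$$z\in P_+\text{ and }z_i\text{ odd}\quad\Longrightarrow\quad z\pm e_i\in P_+.$$
Equivalently, the same rule holds for $P_-$ with "even" in place of "odd". Let $U_\pm=P_\pm+[-\frac12,\frac12]^d$.

The graph $G_+$ has as vertices the all-even points of $P_+$. It joins $v$ to $v+2e_i$ when $v+e_i\in P_+$. The graph $G_-$ is defined in the same way from $P_-$ and its all-odd points.

An **exit forest** gives every vertex $v$ in $[-2n,2n]^d$ a neighboring parent $v+2e_v$, so that following parents leads out of that box. Write $\operatorname{dep}(v)$ for the number of steps needed. The **load** of the forest is the largest number of vertices of the box in one tree.

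**Proposition 2.** *Let $n$ be large, and let $G_+$ and $G_-$ have exit forests of load at most $\ell$. Then some smooth $f$ satisfies*
$$\|\nabla^2f\|\le C\ell^{\frac1{d-1}}\log n\;|\nabla f|\quad\text{on }[-n+1,n-1]^d,$$
*and $\pm f(x)\ge\frac12$ whenever $B(x,\frac12)\subset U_\pm$.*

The proof runs through B.4. We may assume $\ell\le Cn^d$. We describe each step in $U_+$. The step in $U_-$ is obtained by shifting by $(1,\dots,1)$ and changing sign.

Put $\phi(t)=(-1)^k(\frac14-(t-k)^2)$ for $k\in\mathbb Z$ and $|t-k|\le\frac12$. Let $g_0(x)=\sum_i\phi(x_i)$. Each coordinate of $\nabla g_0$ points toward the nearest even integer. So does the normal into $U_+$ on each wall between $U_-$ and $U_+$.

The **pipe** of a vertex $v$ is
$$\{v+te_v+y:\ -\tfrac14\le t<\tfrac74,\ \ y\perp e_v,\ \ |y|_\infty\le\tfrac14\}.$$
Pipes have disjoint interiors and lie in the interior of $U_+$. Define
$$g=d\,(\ell+3-\operatorname{dep}(v))+t-|y|^2\quad\text{on the pipe of }v,$$
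and $g=g_0+d$ on the rest of $U_+$. Then $g\ge2$ on $U_+$. It jumps upward on entering a pipe from outside the pipes, and on passing from a child's pipe to its parent's.

**Lemma 4.** *Every point of $[-n-5,n+5]^d$ is regular for $g$, except the integer points outside the pipes.*

*Proof.* Away from the closed pipes, use the vector $\nabla g_0$. In the interior of a pipe, the gradient $e_v-2y$ is nonzero. On the side of a pipe, away from the cubes $Q_v=v+[-\frac14,\frac14]^d$, use $-y$.

There remains a point $x=v+te_v+y$ of $Q_v$ on the boundary of the pipe of $v$. Apart from $e_v-2y$, its directions come from $\nabla g_0$, from children's pipes, and from walls. By the formulas above, each of these has the following property:

$(*)$ Each of its nonzero coordinates has the sign of the same coordinate of $v-x$, and its inner product with $v-x$ is positive.

If $y\ne0$, use $-y+\zeta(v-x)$ with small $\zeta>0$. If $y=0$, then $t=-\frac14$, and we use $e_v$. ∎

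There are finitely many local patterns of pipes and walls, so the coherence constants depend only on $d$ and on the distance to the exceptional points.

Call the exceptional points in $[-n,n]^d$ **critical**. In the open unit cube centered at a critical point $z$,
$$g(x)=g(z)+\sum_{z_i\text{ odd}}(x_i-z_i)^2-\sum_{z_i\text{ even}}(x_i-z_i)^2.\tag{5}$$
For $z\in P_+$ the first sum is nonempty, because vertices lie in pipes.

### B.3 Routing the critical points

**Lemma 5.** *Let $r=c\ell^{-1/(d-1)}$. Each critical point $z\in P_+$ has a* lane*: a smooth curve of length at most $C\ell$ from $z$ to the outside of $[-n-1,n+1]^d$, at distance at least $c$ from $U_-$. The lanes satisfy the following.*

1. *The initial length $\frac14$ is straight, in a direction spanned by the odd coordinates of $z$.*
2. *Beyond length $\frac18$, the unit tangent has inner product at least $c$ with every direction of $g$ at every point within distance $c$.*
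3. *The curvature is at most $C/r$, and points at arclength distance $s$ are at least $c\min\{s,1\}$ apart.*
4. *Different lanes are at least $cr$ apart.*

*Proof.* **Ascending paths.** The points obtained by changing every odd coordinate of $z$ by $\pm1$ are vertices of $G_+$. Among them, choose $v$ of least depth. Its parent is not among them, so $e_v\cdot(v-z)\ge0$.

Let $v',v'',\dots$ be the ancestors of $v$, up to the first one outside $[-n-2,n+2]^d$. For a small constant $\alpha>0$, take the polygon through
$$z,\quad\tfrac12(z+v),\quad v+\alpha e_v,\quad v'+\alpha e_{v'},\quad\dots$$
On its first segment, $\nabla g$ points along the segment by (5).

Any later segment runs from a point $p$ to a point $v+\alpha e_v$, for some vertex $v$ with $e_v\cdot(v-p)\ge0$. Let $w=v+\alpha e_v-p$, and let $w^\perp$ be its part orthogonal to $e_v$. At the point $v+\alpha e_v-\mu w$, with $\mu\ge0$, the gradient of the pipe of $v$ satisfies
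$$w\cdot(e_v-2y)=w\cdot e_v+2\mu|w^\perp|^2\ge\alpha.$$

When $\alpha=0$, every other direction met by the segment has positive inner product with $w$. Before $Q_v$, that direction comes from $\nabla g_0$ or is the axis of a child's pipe. At the entry to $Q_v$, apply $(*)$. These strict inequalities persist for small $\alpha$, which we now fix. Finitely many local patterns occur, so property 2 holds.

In particular, consecutive segments cannot reverse direction. Nonconsecutive segments are at least $c$ apart. This gives the distance bound in property 3.

**Spreading the paths.** The segments between displaced vertices have finitely many possible directions. Fix a hyperplane through the origin that contains none of them. At most $3^d\ell$ paths use any one tree. Give these paths $r$-separated offsets $h_z$ in the hyperplane, with $|h_z|$ below a small constant. Add $h_z$ to every displaced vertex of the path of $z$.

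A ball of radius $O(r)$ now meets $O(1)$ paths, each in length $O(r)$. Indeed, only $O(1)$ paths have one of their first two segments nearby. The translates of any other segment that meet the ball have offsets within $O(r)$ of one another.

Round the corners by convolving each parametrization with an even bump of width $r$. The new tangents are convex combinations of adjacent old ones, so properties 1–3 hold.

**Separating the paths.** Take a smooth $\psi\ge0$ supported in $[-1,1]$ with $\sum_k\psi(\cdot-k)=1$. At parameter $s$, add
$$\sum_{k\ge1+1/(4r)}\xi_{z,k}\,\psi(s/r-k)$$
to the path of $z$. The $\xi_{z,k}$ are independent and uniform in a ball of radius $c'r$. For small $c'$, properties 1–3 persist. The initial length $\frac13$ of each path is already at distance at least $c$ from all other paths.

Cut the rest into arcs of parameter length $r$. Each point on them has density at most $Cr^{-d}$. Discretize two arcs from different paths into $O(1/\zeta)$ points each. A union bound shows that they come within $\zeta r$ of each other with probability at most $C\zeta^{d-2}$.

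Each such event that can occur shares random variables with $O(1)$ others. The local lemma [15] states that events of probability at most $p$, each independent of all but $k$ others, can be avoided simultaneously if $4p(k+1)\le1$. Since $d\ge3$, a small constant $\zeta$ gives property 4. ∎

### B.4 Removing a critical point along its lane

Let $\gamma$ be the lane of $z$, parametrized by arclength and extended straight backward. Choose an orthonormal normal frame $E_i$ by parallel transport, so that $|E_i'|\le C/r$. For $\rho=c_1r$, with $c_1$ small, use the coordinates
$$\Psi(t,y)=\gamma(\rho t)+\rho\sum_{i=1}^{d-1}y_iE_i(\rho t),\qquad t\ge-5,\quad|y|\le5.$$
By Lemma 5, these maps are injective and have disjoint images. On each unit ball, $D\Psi/\rho$ is within $Cc_1$ of a fixed orthogonal matrix.

Put $\tilde g=(g\circ\Psi-g(z))/\rho^2$. By (5), we can choose the frame and write $y=(y',y'')$ so that, on the straight part,
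$$\tilde g=t^2+q(y),\qquad q=b^2-a^2,\qquad a=|y'|,\quad b=|y''|.$$
Either block of coordinates may be empty. Let $e_t$ be the unit vector along $t$.

For $t\ge1$, every direction of $\tilde g$ has $t$-component at least $c$. This follows from the formula on the straight part, and from property 2 afterward. In particular, $\tilde g\ge0$ when $t\ge3$ and $a\le3$.

On the tube $T=\{t\ge-1,\ a\le3,\ b\le2\}$, replace $\tilde g$ by $\min\{\tilde g,\omega\}$, where
$$\omega=\begin{cases}-3+\sigma(q+t),&b\le1,\ a\ge2,\\ -2+\sigma(q-t),&b\le1,\ a<2,\\ -1+\sigma(q+t),&b>1.\end{cases}$$
Here $\sigma=n^{-C}$ is chosen so that the terms containing it have absolute value below $\frac12$.

The new walls have the following upward normals:

- $-\nabla a$ at $a=2$, $b\le1$;
- $\nabla a$ at $a=3$;
- $\nabla b$ at $b=1$ and at $b=2$;
- $-e_t$ at $t=-1$.

Taking the minimum may remove a jump but cannot reverse it. Every point of $T$ before its far end is now regular, as four cases show.

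1. *$t\ge1$, and $a=3$ or $b=2$.* The middle formula for $\omega$ is not used nearby. Every direction has $t$-component at least $c$, or is one of the normals $\nabla a,\nabla b$. Use $e_t+\zeta y$ with small $\zeta>0$.
2. *$t\le1$ and $a=3$.* Here $\tilde g\le-4<\omega$, so nothing changes nearby, and $\nabla\tilde g\ne0$.
3. *$y=0$.* Here $\tilde g\ge0>\omega$, and the only direction is $-e_t$. This includes the endpoint $t=-1$.
4. *All other points.* The function $\tilde g$ is used only where $t\le3$. Hence the $y$-component of every gradient is a positive multiple of $\nabla q\ne0$. The possible normals are $-\nabla a$, $\nabla b$ and $-e_t$. Use $\nabla q-\zeta e_t$ with small $\zeta>0$.

These directions do not depend on $\sigma$. For $t\ge4$ they do not depend on $t$, except for those of $\tilde g$ in case 1, where we used only their $t$-components. The coherence constants in tube coordinates therefore depend only on $d$. For small $c_1$, they give $(c,c\rho)$-coherence in the original coordinates.

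Perform this replacement on all lanes, in both $U_+$ and $U_-$, and call the result $u$. Outside the tubes, $u=g$ and the distance to every critical point is at least $\rho$. There, coherence follows from Lemma 4 and (5). So $u$ is $(c,c\rho)$-coherent throughout $[-n+1,n-1]^d$.

The formulas give $\pm u\ge1$ on $U_\pm$. All values, gradients and wall areas per unit cube are at most $n^C$, so Lemma 3 applies with $M=n^C$. Moreover, $|\nabla u|\ge c\sigma\rho\ge n^{-C}$ almost everywhere within distance $\frac12$ of this box.

Take $\lambda=C'\rho^{-1}\log n$ with $C'$ large. Then $I\ge n^{-C}$, and $J\le\min\{\theta I/2,\frac14\}$ for the coherence constant $\theta$. Lemma 3 gives $\|\nabla^2f\|\le C\lambda|\nabla f|$ and the required signs. This proves Proposition 2. ∎

### B.5 Putting it together

**From a task to a split.** Extend each class by the outward radial rays from its points on the unit sphere. The extended classes remain $\Delta$ apart, because projection onto $\mathbb B$ is 1-Lipschitz. Rescale so that $\Delta$ becomes $20\sqrt d$. Choose $n\le C/\Delta$ so that $[-n+1,n-1]^d$ contains the rescaled ball $3\mathbb B$.

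Take all closed cubes of the grid $(2\mathbb Z)^d$ within distance $5\sqrt d$ of the extended positive class. Add the bounded components of their complement, and call the result $V$. Then $P_+=V\cap\mathbb Z^d$ defines a split.

All components of $V$ and of its complement are unbounded. Paths in $V$ can be moved onto grid edges, and paths in the complement can be moved off the faces of codimension two. Hence all components of $G_\pm$ are infinite, and exit forests exist. Their load is at most $Cn^d$.

The negative class is connected to infinity, so none of it was added to $V$. Thus $B(x,1)\subset U_\pm$ for every $x$ within distance $5\sqrt d$ of $A_\pm$. This distance is the rescaled robustness radius.

**From the ball to all inputs.** In the original units, suppose that $\|\nabla^2f\|\le\delta|\nabla f|$ on $3\mathbb B$. Let $\Phi(x)=\varphi(|x|)x/|x|$, where $\varphi$ is smooth, $\varphi'>0$, $\varphi(s)=s$ for $s\le2$, and $\varphi(s)=3-1/s$ for $s\ge3$.

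Both $\|D\Phi\|^2$ and $\|D^2\Phi\|$ are at most $C(1+|x|)^{-2}$. The least singular value of $D\Phi$ is at least $c(1+|x|)^{-2}$. The chain rule gives $\mathcal C(f\circ\Phi)\le C(\delta+1)$, and $f\circ\Phi=f$ on $2\mathbb B$.

**Proof of Theorem 1(b).** Apply Proposition 2 with $\ell=Cn^d$. Double the function, undo the rescaling, and compose with $\Phi$. This gives a solution with
$$\mathcal C^\varepsilon(f)\le\mathcal C(f)\le C\kappa(\Delta,0).$$

For the other entry of the minimum, take $u=\pm1$ on $U_\pm$. In a ball of radius $\frac14$, all walls perpendicular to a given axis have the same upward normal. So $u$ is $(d^{-1/2},\frac14)$-coherent everywhere, and Lemma 3 gives
$$\|\nabla^2f\|\le\lambda\sqrt d\,(|\nabla f|+2J).$$
Choose $\lambda=C\log(1/(\varepsilon\Delta))$ so that $J\le c\varepsilon\Delta$. Doubling and undoing the rescaling gives a solution with $\mathcal C^\varepsilon(f)\le C\lambda/\Delta$. ∎

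**Proof of Theorem 2(b).** We reduce the load by drilling tunnels. Let $L=\lceil C_1n/\eta\rceil$, with $C_1$ large. In both exit forests, repeatedly remove a minimal descendant subtree with at least $L$ vertices in the box. Each removed piece has at most $2dL$ vertices. What remains of each tree has fewer than $L$ vertices in the box and still reaches its exit.

Choose a uniformly random vertex in each removed piece, independently, and mark the line through it parallel to $e_1$. Move the integer points on the lines marked by $G_+$ into $P_+$, and those on the lines marked by $G_-$ into $P_-$.

The result is again a split. It keeps every old vertex and edge of both graphs. Indeed, a point on a positive line has at least two even coordinates, while the vertices and edge midpoints of $G_-$ have at most one. The same argument applies to negative lines.

The number of times a given line is marked is a sum of independent indicators, with mean at most $(2n+1)/L\le3\eta/C_1$. By Chernoff's bound, with probability at least $\frac34$ no line is marked more than $C\log n$ times.

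The neighborhood of a data point is affected only if one of $O(1)$ nearby lines is marked. By Markov's inequality, for large $C_1$ the affected mass is at most $\eta$ with probability at least $\frac34$. Fix a choice with both properties.

Send one unit of flow from every vertex in the box. Vertices in a removed piece send it through the piece to the chosen vertex, and then out along the marked line. New vertices use their line, and all others use their old tree. At most $CL\log n$ units pass through any vertex.

We now use the theorem of Chen et al. [16]. Suppose that the vertex demands of a directed graph can be routed to $k$ sinks with at most $F$ units through each vertex. Then they can be routed along a forest directed toward the sinks, with at most $(1+\ln k)F$ units per tree.

This gives exit forests of load $\ell\le CL\log^2n$. Apply Proposition 2, undo the rescaling, and compose with $\Phi$. The resulting function has robust error at most $\eta$, and
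$$\mathcal C(f)\le Cn\Big(\frac{n\log^2n}{\eta}\Big)^{\frac1{d-1}}\log n\le C\kappa_\eta\log^2(1/\Delta).\qquad∎$$
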